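\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Near}{\operatorname{Near}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\cT}{\mathcal{T}}

\title{Controllability of Large Kauffman Networks: The Fraction of Control Nodes Decays Exponentially in the In-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many nodes must be controlled to steer a typical sparse Boolean network (\texttt{BN}) from every state to every state. If each of the $n$ nodes has in-degree $K$, controllability for \emph{all} node dynamics requires at least $(1-1/K)n$ control nodes. The answer for \emph{almost all} node dynamics is shown to be exponentially smaller. For Kauffman's model with uniformly random wiring and functions, and for every sufficiently large fixed $K$, the minimum number of control nodes lies between $\frac14 2^{-K/2}n$ and $3\cdot2^{-\gamma K}n$ with probability tending to one as $n\to\infty$. Here $\gamma>0$ is a small absolute constant, whose best value is not determined. The lower bound holds on every network structure of in-degree $K$. The upper bound holds on every such structure that satisfies three expansion conditions, which gives a sufficient structural criterion for generic controllability. Apart from nodes that fail a test on their own truth tables, the control nodes are selected without reference to the dynamics, and every transfer takes at most $\log_2 n$ steps.
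\end{abstract}

\section{Introduction}
Kauffman \cite{kauffman} modeled gene regulation by a Boolean network (\texttt{BN}) in which every node reads $K$ randomly chosen nodes through a randomly chosen function. A \texttt{BN} with $n$ nodes evolves by
\begin{equation}\label{e-bn}
x_i(t+1)=f_i([x_j(t)]_{j\in N_i}),\qquad i\in\{1,\dots,n\}.
\end{equation}
Its network structure is ${\bf G}=(N_1,\dots,N_n)$ and its node dynamics is ${\bf F}=(f_1,\dots,f_n)$. A set $\Lambda$ of control nodes turns it into the Boolean control network (\texttt{BCN})
\begin{equation}\label{e-bcn}
\left\{\begin{aligned}
x_i(t+1)&=f_i([x_j(t)]_{j\in N_i}),&& i\notin\Lambda,\\
x_i(t+1)&=u_i(t),&& i\in\Lambda.
\end{aligned}\right.
\end{equation}
This \texttt{BCN} is controllable if the inputs $u_i$ can steer every state to every state \cite{akutsu}. Let $N^\ast({\bf G},{\bf F})$ be the least size of a set $\Lambda$ that makes it controllable.

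\subsection{Motivations and Related Works}
For linear systems, Lin's theorem \cite{lin} reads from the network structure whether almost every choice of weights is controllable. Liu {\em et al.} \cite{lsb} used it to estimate the fraction of driver nodes in random networks, and obtained about $e^{-K}$ for Erd\H{o}s--R\'enyi digraphs of large mean in-degree $K$. Structural results also exist for linear systems over finite fields \cite{sundaram}. The simulations in \cite{gates} show, however, that the linear theory does not predict the controllability of \texttt{BNs}.

Zhu, Lu, Azuma and Zheng \cite{zhu} pointed out that the genericity argument behind Lin's notion does not carry over to \texttt{BCNs}. They therefore called a \texttt{BCN} structurally controllable if it is controllable for \emph{every} node dynamics with the given structure, and characterized this property. Their criterion forces the sets $N_i$, $i\notin\Lambda$, to be pairwise disjoint. With in-degree $K$ it thus demands $|\Lambda|\ge(1-1/K)n$, although the aim of pinning control is to act on a small fraction of the nodes. Two questions arise. ({\bf P1}) {\bf Can a small fraction of the nodes control a sparse structure for almost every node dynamics, and how small can this fraction be?} ({\bf P2}) {\bf Can these nodes be selected without analyzing the global dynamics?}

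The existing bounds on $N^\ast$ concern special functions. Conjunctive \texttt{BNs} were treated in \cite{weiss}. Sun {\em et al.} \cite{sun} studied AND, XOR and nested canalizing networks whose in- and out-degrees equal $K$; for AND networks they proved $N^\ast\ge\frac{K-1}{2K-1}n$. Fok {\em et al.} \cite{fok1,fok2} constructed XOR networks with one control node, and derived a linear lower bound for regular majority networks from the surjectivity of the update map. Logarithmic estimates have been obtained when the targets are restricted to attractors \cite{hou,borriello}, which is a much weaker task than reaching all $2^n$ states. For Kauffman's model, we know of no earlier proof that even half of the nodes suffice when $K$ is a large constant.

\subsection{Contributions}
The in-degree $K$ is fixed, the functions are uniformly random, and the following statements hold with probability tending to one as $n\to\infty$.
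\begin{itemize}
\item[I.] On every structure, $N^\ast\ge\frac14 2^{-K/2}n$ (Theorem \ref{thm-lower}).
\item[II.] There are absolute constants $\gamma>0$ and $K_0$ such that $N^\ast\le3\cdot2^{-\gamma K}n$ on every expanding structure with $K\ge K_0$ (Theorem \ref{thm-upper}). The control is exact, works for all pairs of states, and takes at most $\log_2n$ steps.
\item[III.] For $K\ge K_0$, both bounds apply to Kauffman networks, so the answer to ({\bf P1}) for them is $2^{-\Theta(K)}$. Any prescribed set of $\lceil3\cdot2^{-\gamma K}n\rceil$ nodes works once the few nodes with atypical truth tables are added, which answers ({\bf P2}) (Theorem \ref{thm-kauffman}).
\end{itemize}

Several ingredients are borrowed. Surjectivity as a source of lower bounds appears in \cite{fok2}. Random predicates were shown to support distributions with bounded independence in \cite{austrin}, and the cancellation that such distributions produce on expanders underlies \cite{benabbas}. The growth of small perturbations is the damage spreading of \cite{derrida}. What is added here is an exact analysis that holds for all initial and target states at once.

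\subsection{Organization}
Section \ref{sec-pre} gives the preliminaries. Section \ref{sec-main} presents the main theorems and reduces the upper bound to two propositions. Section \ref{sec-forward} proves the first, that every state reaches many states. Section \ref{sec-pred} constructs a well-distributed family of predecessors for every state. Section \ref{sec-backward} uses it to prove the second proposition, that no nonnegative function of low degree nearly vanishes on the states that reach a given target. Sections \ref{sec-disc} and \ref{sec-concl} contain the discussion and the conclusion.

\subsection{Notation and Terminology}
Node values are written as $\pm1$, and $\Omega=\{\pm1\}^n$. We use $[1,n]$ for $\{1,\dots,n\}$, $\dist$ for Hamming distance, and $N(S)$ for $\bigcup_{i\in S}N_i$. Put $b(D)=\sum_{j\le D}\binom nj$, so that $b(D)\le(en/D)^D$. For a function $g$ on a cube, $\E g$ is its uniform average, $\chi_R(x)=\prod_{j\in R}x_j$, and $\hat g(R)=\E[g\chi_R]$. The degree of $g$ is the largest $|R|$ with $\hat g(R)\ne0$. For a measure $\nu$, we write $\nu(g)=\sum_x\nu(x)g(x)$. A probability tending to one as $n\to\infty$ is abbreviated as w.h.p.

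\section{Preliminaries}\label{sec-pre}
\subsection{System Description}
Every $N_i$ is a $K$-element subset of $[1,n]$. The node dynamics is random: the $n2^K$ values of $f_1,\dots,f_n$ are independent uniform signs. In a \emph{Kauffman network}, the $N_i$ are in addition uniform $K$-element subsets, independent of each other and of these signs.

Two classical inequalities will be needed.
\begin{lemma}[see \cite{odonnell,rivlin}]\label{lem-classical}
\begin{itemize}
\item[1)] (Hypercontractivity) A multilinear polynomial $I$ of degree at most $d$ in independent uniform signs satisfies $\|I\|_q\le q^{d/2}\|I\|_2$ for $q\ge2$.
\item[2)] (Chebyshev) A real polynomial $\varphi$ of degree at most $d$ satisfies $|\varphi(0)|\le(4/\tau)^d\max_{[1-\tau,1]}|\varphi|$ for $0<\tau\le1$.
\end{itemize}
\end{lemma}

\subsection{Parameters and Structural Concepts}
Let $\eta=10^{-3}$, $\zeta=(\eta/6)^2$ and $\theta=\zeta/100$. We first fix a sufficiently small absolute constant $\gamma>0$, then a sufficiently large $K_0$, then $K\ge K_0$, and finally let $n\to\infty$. All inequalities between parameters are meant in this order. Put
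\begin{gather*}
\eps=2^{-\gamma K},\quad \delta=\eps^3,\quad \sigma=\eps^{20},\quad \beta=\eps^{50},\quad m=\lfloor\eps n\rfloor,\quad k=\lceil m/K\rceil,\\
T=\lceil1/\delta\rceil,\quad p=4T,\quad L=pT,\quad M=\lfloor\eps^{-40}\rfloor,\quad q=\lceil100/\eps\rceil .
\end{gather*}
The integers in the second line do not depend on $n$. We have $L\le\eps^{-7}$, $K\beta M\le\eps^9$ and $2^{-K/5}\le\beta/10$. The bound on $b(\cdot)$ gives
\begin{gather}
b(2D)^3\le2^{\min(KD,n)/20}\qquad(\beta n\le D\le3\theta n),\label{e-ball}\\
\max\{b(2k),\,q^k,\,4^k,\,2^{\beta n},\,n\}\le2^{3\gamma m}.\label{e-small}
\end{gather}

\begin{definition}\label{def-exp}
Let $\Lambda_0$ be a set of $m$ nodes, $V=[1,n]\setminus\Lambda_0$ and $v=n-m$. For $\Delta\subseteq[1,n]$, let $\partial\Delta=\{i\in V: N_i\cap\Delta\ne\emptyset\}$. The structure ${\bf G}$ is \emph{expanding} with respect to $\Lambda_0$ if
\begin{itemize}
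\item[(E1)] $|N(S)|\ge(1-\eta)K|S|$ for all $S\subseteq V$ with $|S|\le\zeta n/K$;
\item[(E2)] $|\partial\Delta|\ge\min(K|\Delta|,n)/10$ whenever $\beta n\le|\Delta|\le3\theta n$;
\item[(E3)] $v-|\partial\Delta|\le2n/(\theta K)$ whenever $|\Delta|>\theta n$.
\end{itemize}
\end{definition}

\begin{definition}
A function $f:\{\pm1\}^K\to\{\pm1\}$ is \emph{flat} if it depends on all its variables and $|\hat f(R)|\le2^{-K/3}$ for all $R$. The set of nodes whose functions are not flat is denoted by $\Gamma$.
\end{definition}
By Hoeffding's inequality, a node lies in $\Gamma$ with probability at most $K2^{-2^{K-1}}+2^{K+1}\exp(-2^{K/3-1})\le2^{-K}$.

\subsection{Overlaps Between States}
In this subsection, in Propositions \ref{prop-forward} and \ref{prop-backward}, and in Sections \ref{sec-forward}--\ref{sec-backward}, ${\bf G}$ is a fixed expanding structure and the control set is $\Lambda_0$. Thus $y$ is a \emph{successor} of $x$, and $x$ a \emph{predecessor} of $y$, if $y_i=f_i(x)$ for all $i\in V$. Every state has $2^m$ successors. A \emph{path} moves from each state to a successor, and a \emph{random path} does so uniformly. An event concerning ${\bf F}$ holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(2^{-m})$.

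The \emph{entries} of a state $x$ are the $v$ pairs $(i,x_{N_i})$, $i\in V$, that is, the rows of the truth tables read at $x$. For a list $Z$ of states, let $c(x;Z)$ be the number of entries of $x$ that occur in $Z$. Put $a(x,z)=c(x;\{z\})$. It equals $v-|\partial\Delta|$, where $\Delta$ is the set on which $x$ and $z$ differ. Two states are \emph{near} if their distance is at most $\theta n$, and \emph{far} otherwise. Let $\bar a(x,z)$ equal $a(x,z)$ for far states and $0$ for near states. By (E3), $\bar a\le2n/(\theta K)$.

For a sequence of states $x^0,x^1,\dots$, write $c_t=c(x^t;x^0,\dots,x^{t-1})$. If values of $f_i(x^t)$ are prescribed for $\ell$ states and all $i$ in a set $S\subseteq V$, then
\begin{equation}\label{e-basic}
\Prob\{{\bf F}\text{ takes these values}\}\le2^{-\ell|S|+\sum_tc_t}.
\end{equation}

\begin{definition}
A sequence is \emph{sparse} if every $c_t\le\theta n$. It is \emph{tame} if $\sum_t\bar a(x^t,z)\le\theta n/3$ for every $z\in\Omega$. It is \emph{critical} if its states are pairwise far and it is not tame, but it becomes tame when its last state is deleted.
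\end{definition}
A pairwise far sequence either is tame or has a critical prefix. Critical sequences and tame pairwise far sequences are sparse.

\begin{lemma}\label{lem-overlap}
Let $x$ be a uniform state, $z$ a fixed state, and $Z$ a fixed list of at most $M$ states. Put $\lambda=\theta\zeta K/10$.
\begin{itemize}
\item[1)] $\Prob\{c(x;Z)\ge s\}\le2^{-\min(Ks,\zeta n)/3}$ for $s\ge\beta n$.
\item[2)] Each of the quantities
\[
\E\big[\one_{\{c(x;Z)\le\theta n\}}16^{c(x;Z)}\big],\qquad \E\,2^{\lambda\bar a(x,z)},\qquad 2^m\,\E\big[\one_{\{x\text{ near }z\}}2^{a(x,z)}\big]
\]
is at most $2^{K\beta n}$.
\item[3)] A sequence of at most $M$ independent uniform states satisfies
\[
\E\big[\one_{\rm sparse}16^{\sum c_t}\big]\le2^{\eps^9n},\qquad \E\big[\one_{\rm critical}2^{\sum c_t}\big]\le2^{-\sqrt K\,n}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
1): Let $r=\min(\lceil s\rceil,\lfloor\zeta n/K\rfloor)$. Choose a set $S$ of $r$ nodes and, for each of them, a member of $Z$ that shares its entry with $x$. This determines $x$ on $N(S)$. By (E1), the probability is at most $b(r)M^r2^{-(1-\eta)Kr}\le2^{-Kr/2}$.

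2): We have $4s\le\min(Ks,\zeta n)/3$ for $s\le\theta n$, and $\lambda s\le\min(Ks,\zeta n)/3$ for $s\le2n/(\theta K)$. By 1), the first two quantities are at most $16^{\beta n}+n$ and $2^{\lambda\beta n}+n$. The third equals $\sum_{|\Delta|\le\theta n}2^{-|\partial\Delta|}$, which is at most $b(\beta n)+n$ by (E2) and (\ref{e-ball}).

3): The first bound follows by applying 2) to one state at a time. Markov's inequality and a union bound over $z$ show that the sequence fails to be tame with probability at most $2^{n-\lambda\theta n/3+K\beta nM}\le2^{-3\sqrt K\,n}$. Critical sequences are sparse and not tame, so the Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\section{Generic Controllability of BNs}\label{sec-main}
\subsection{A Lower Bound for Every Structure}
\begin{theorem}\label{thm-lower}
Fix any $K\ge1$. On every structure with in-degree $K$, random node dynamics satisfies $N^\ast({\bf G},{\bf F})\ge\frac14 2^{-K/2}n$ w.h.p.
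\end{theorem}
\begin{proof}
Let $\alpha_i\in\{0,\pm1\}$ be the sign of $\hat f_i(\emptyset)$, and put
\[
\Phi=\sum_{x\in\Omega}\prod_{i=1}^n\Big(1-\frac{\alpha_if_i(x)}2\Big).
\]
By symmetry among the rows of a truth table, $\alpha_if_i(x)$ has the same expectation as $|\hat f_i(\emptyset)|$. A sum of $N$ independent uniform signs has mean absolute value at least $\sqrt{N/2}$ \cite{szarek}, so this expectation is at least $2^{-(K+1)/2}$. By independence and Markov's inequality, w.h.p. $\Phi\le n2^n\exp(-2^{-(K+3)/2}n)$.

If $\Lambda$ makes the \texttt{BCN} controllable, every $y\in\{\pm1\}^{[1,n]\setminus\Lambda}$ equals $(f_i(x))_{i\notin\Lambda}$ for some $x$. Keeping one such $x$ for each $y$ gives
\[
\Phi\ge2^{-|\Lambda|}\sum_y\prod_{i\notin\Lambda}\Big(1-\frac{\alpha_iy_i}2\Big)=2^n4^{-|\Lambda|}.
\]
Hence $|\Lambda|\ln4\ge2^{-(K+3)/2}n-\ln n$. The claim follows because $2^{-3/2}/\ln4>1/4$.
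\end{proof}

\subsection{A Structural Criterion}
\begin{theorem}\label{thm-upper}
There are absolute constants $\gamma>0$ and $K_0$ with the following property. Fix $K\ge K_0$ and put $\eps=2^{-\gamma K}$. Let ${\bf G}$ be expanding with respect to $\Lambda_0$, and let ${\bf F}$ be random. Independently, let $W$ contain each node with probability $\eps$, independently for different nodes. Then w.h.p. the set $\Lambda=\Lambda_0\cup W\cup\Gamma$ has at most $3\eps n$ nodes, and \texttt{BCN} (\ref{e-bcn}) can be steered from every state to every state in at most $\log_2n$ steps.
\end{theorem}

The proof uses two facts about the smaller control set $\Lambda_0$. Let $A(x)$ be the set of endpoints of the paths from $x$ with at least $1$ and at most $M$ steps. Let $B(y)$ be the set of states that reach $y$ in at most $J=\lceil\log_4n\rceil+1$ steps.

\begin{proposition}\label{prop-forward}
W.o.p., $|A(x)|\ge2^{(1-6\delta)n}$ for every $x$.
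\end{proposition}

\begin{proposition}\label{prop-backward}
W.o.p., the following holds if all $f_i$ are flat. For every $y$ and every $g\ge0$ of degree at most $k$, we have $\E[g\one_{B(y)}]\ge2^{-7\delta n}\E g$.
\end{proposition}

They are proved in Sections \ref{sec-forward} and \ref{sec-backward}. The nodes in $W$ are then needed at a single instant, to pass from a forward set to a backward set.

\begin{proof}[Proof of Theorem \ref{thm-upper}]
The bound on $|\Lambda|$ follows from the law of large numbers. A control node can imitate any function. We may therefore replace each $f_i$, $i\in\Gamma$, by an independent uniform flat function, and control the new network through $\Lambda_0\cup W$. The new dynamics has the law of ${\bf F}$ conditioned on all functions being flat. This event has probability at least $(1-2^{-K})^n\ge2^{-\beta n}$. Since $2^{\beta n-m}\to0$, the conclusions of both propositions hold w.h.p. Fix such a dynamics.

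A random sample of $\lceil n2^{6\delta n}\rceil$ states misses a given $A(x)$ with probability at most $e^{-n}$. Hence some set $Z_0$ of at most this size meets every $A(x)$. Fix $Z_0$ before revealing $W$.

For $z\in Z_0$, let $d_z=\one_{A(z)}/\E\one_{A(z)}$, so that $\E d_z=1$ and $\E d_z^2\le2^{6\delta n}$. Averaging $d_z$ over the coordinates in $W$ gives
\[
h_z=\sum_{R\cap W=\emptyset}\hat d_z(R)\chi_R=h_z'+h_z'',
\]
where $h_z'$ collects the terms with $|R|\le k/2$. By Parseval's identity, the expectation over $W$ of $\sum_{z\in Z_0}\E[(h_z'')^2]$ is at most
\[
|Z_0|\,2^{6\delta n}(1-\eps)^{k/2}\le2n\,2^{-8\delta n},
\]
since $\eps k/2\ge20\delta n$. Thus w.h.p. $\E[(h_z'')^2]<2^{-7\delta n}$ for all $z\in Z_0$.

Suppose that $h_z$ vanishes on $B(y)$. Then $h_z'=-h_z''$ on $B(y)$, and Proposition \ref{prop-backward} with $g=(h_z')^2$ gives
\[
\E[(h_z'')^2]\ge\E[(h_z')^2\one_{B(y)}]\ge2^{-7\delta n}\E[(h_z')^2]\ge2^{-7\delta n},
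\]
a contradiction. So, for all $z\in Z_0$ and all $y$, some state of $A(z)$ agrees outside $W$ with some state of $B(y)$.

To steer $x$ to $y$, first move to a state $z\in A(x)\cap Z_0$. Then follow a path to the state of $A(z)$ just found, and use $W$ in its last step to land in $B(y)$ instead. Finally move to $y$. This takes at most $2M+J\le\log_2n$ steps.
\end{proof}

\begin{remark}
Some knowledge of the dynamics is unavoidable, because a positive fraction of the nodes receive constant functions and must be controlled. Theorem \ref{thm-upper} also holds when each $f_i$ is uniform among the functions that depend on all $K$ variables, that is, when the network is uniform in a structural equivalence class of \cite{zhu}. Indeed, this only lowers the probability of not being flat, and leaves the law of a flat function unchanged.
\end{remark}

\subsection{Kauffman Networks}
\begin{theorem}\label{thm-kauffman}
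For every fixed $K\ge K_0$, a Kauffman network satisfies w.h.p.
\[
\tfrac14\,2^{-K/2}\le\frac{N^\ast({\bf G},{\bf F})}n\le3\cdot2^{-\gamma K}.
\]
Moreover, let $\Lambda'$ be any set of $\lceil3\cdot2^{-\gamma K}n\rceil$ nodes prescribed before the network is drawn. Then w.h.p. $\Lambda'\cup\Gamma$ steers every state to every state in at most $\log_2n$ steps.
\end{theorem}
\begin{proof}
The Appendix shows that ${\bf G}$ is w.h.p. expanding with respect to a fixed $\Lambda_0$. Theorems \ref{thm-lower} and \ref{thm-upper} give the bounds. W.h.p. $\Lambda_0\cup W$ can be enlarged to a set of the size of $\Lambda'$, chosen independently of the network, and enlarging a control set loses no transfer. The law of the network is invariant under relabeling the nodes. Hence all prescribed sets of this size have the same probability of success, and it tends to one.
\end{proof}

\section{Forward Reachable Sets}\label{sec-forward}
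\subsection{Escape From Approximate Cycles}
A path is \emph{separated} if $a(x^s,x^t)\le\sigma n$ for all $s<t$. The first task is to show that no initial state is trapped in a region where the same entries are read repeatedly.

\begin{lemma}\label{lem-escape}
W.o.p., every state reaches, in fewer than $M-L$ steps, a state from which the random path of $L$ steps is separated with probability at least $1-\eps^{10}$.
\end{lemma}
\begin{proof}
For a class $\mathcal P$ of sequences $(x^0,\dots,x^\ell)$ with $\ell<M$, let $\Pi(\mathcal P)$ be the probability that the random path lies in $\mathcal P$, summed over all initial states. By (\ref{e-basic}), its expectation over ${\bf F}$ is at most
\begin{equation}\label{e-path}
2^n\,\E\big[\one_{\mathcal P}\,2^{\sum_{t<\ell}c_t}\big],
\end{equation}
where the states in (\ref{e-path}) are independent and uniform. We bound the expectation of $\Pi$ for four kinds of exceptional paths.

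\emph{a) Critical paths.} Lemma \ref{lem-overlap} gives $M2^{n-\sqrt K\,n}$.

\emph{b) Sparse paths with $\sum c_t>n$.} Here $2^{\sum c_t}\le2^{-3n}16^{\sum c_t}$, which gives $M2^{-2n+\eps^9n}$.

\emph{c) Paths with two returns.} A time $t\ge1$ is a \emph{return} if $c_{t-1}\le\theta n$ and $x^t$ is within distance $3\theta n$ of an earlier state. Reveal the values of ${\bf F}$ only when the path reads them. Given the past, $x^t$ is uniform on a subcube of dimension $n-c_{t-1}$. A return therefore has conditional probability at most $Mb(3\theta n)2^{-(1-\theta)n}\le2^{-0.9n}$. This gives $M^22^{-0.8n}$.

\emph{d) Paths that nearly close up without repelling.} These are the paths $(x^0,\dots,x^\tau)$ with the following properties. The list $Z=(x^0,\dots,x^{\tau-1})$ is sparse and has pairwise distances greater than $3\theta n$. Furthermore, there is a state $z$ such that $D=\dist(z,Z)$ satisfies
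\[
\max\{m/4,\ \dist(x^\tau,Z)\}\le D\le2\theta n,
\]
and a successor of $z$ lies within distance $2D$ of $Z$.

Fix $\tau$, $D$, an index $s<\tau$, and the set $\Delta$ of $D$ coordinates on which $z$ differs from $x^s$. The state $z$ is far from the other members of $Z$. Thus at least $|\partial\Delta|-\sum_{r\ne s}\bar a(x^r,z)$ of its entries are absent from $Z$, where $r<\tau$. Given that the sequence is a path, the condition on the successor has probability at most
\[
Mb(2D)\,2^{-|\partial\Delta|+\sum_{r\ne s}\bar a(x^r,z)}.
\]
Insert this factor in (\ref{e-path}). The condition on $x^\tau$ contributes at most $Mb(D)2^{-n}$. By Lemma \ref{lem-overlap} and the Cauchy--Schwarz inequality, the remaining factor $\one_{\{Z\text{ sparse}\}}2^{\sum_{t<\tau} c_t+\sum_{r\ne s}\bar a(x^r,z)}$ has mean at most $2^{\eps^9n}$. Summing over the choices, and using (E2) and (\ref{e-ball}), gives
\[
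\sum_{m/4\le D\le2\theta n}M^4\,b(2D)^3\,2^{-\min(KD,n)/10+\eps^9n}\le nM^42^{-Km/80+\eps^9n}\le2^{-2m}.
\]

By Markov's inequality, w.o.p. the total of $\Pi$ over these four kinds is $O(2^{-m})$. Fix such an ${\bf F}$ and any initial state. With probability $1-o(1)$, the random path $x^0,\dots,x^{M-1}$ has no exceptional subpath. The random inputs also ensure, with probability $1-o(1)$, that any two of its states differ in at least $m/4$ coordinates. Consider a path with both properties.

By a), every pairwise far subpath is tame and hence sparse. Let $\tau$ be the first return, and let $Z$ consist of the states before $\tau$. If there is no return, let $Z$ be the whole path and skip the next two paragraphs. By induction, $Z$ has pairwise distances greater than $3\theta n$.

For $t\ge\tau$ put $D_t=\dist(x^t,Z)$. We have $D_\tau\ge m/4$, and d) gives $D_{t+1}>2D_t$ until $D_t$ first exceeds $2\theta n$. Unless the path ends sooner, this happens at a time $\tau'\le\tau+2\gamma K$. The state $x^{\tau'}$ is far from $Z$. It is also far from $x^t$ for $\tau\le t<\tau'$, because $D_{\tau'}-D_t>D_{\tau'}/2$.

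Suppose that each of $x^{\tau'},\dots,x^t$ is far from all states before it. Both $Z$ and $(x^{\tau'},\dots,x^{t-1})$ are tame, so
\[
c_t\le\frac{\theta n}3+2\gamma K\cdot\frac{2n}{\theta K}+\frac{\theta n}3\le\theta n.
\]
There is no second return, so $x^{t+1}$ is also far from all states before it.

Thus, apart from at most $2\gamma K$ states, the path consists of at most two pairwise far segments. By b), each segment has at most $1/\sigma$ states that share more than $\sigma n$ entries with an earlier state of that segment. Among the $M-L$ subpaths of $L$ steps, the fraction that are not separated is therefore at most $3(L+1)/(\sigma(M-L))\le\eps^{12}$. Averaging over the starting time and the state at that time proves the lemma.
\end{proof}

\subsection{Counting Pairs of Paths With Common Ends}
If a reachable set is small, many paths have the same ends. The next lemma limits such coincidences, and will serve in both directions of time.

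For $\omega=(x^0,\dots,x^T)$, write $c(z;\omega)=c(z;x^0,\dots,x^{T-1})$ and
\[
\rho(\omega)=2^{-n}\sum_{z:\,c(z;\omega)>\delta n}2^{c(z;\omega)}.
\]
Call $\omega$ \emph{regular} if $\rho(\omega)\le2^{-\delta n}$.

\begin{definition}
A \emph{system} consists of sequences $\omega_1,\dots,\omega_p$ of $T$ steps and, for each regular $\omega_j$, a \emph{companion} $\omega_j'$ of $T$ steps with the same first and last states. The $\omega_j$ form either a \emph{chain} (each starts where the previous one ends) or a \emph{fan} (all have the same last state). A system is \emph{realized} if all its sequences are paths. It is \emph{clean} if states in any two distinct non-final positions share at most $\sigma n$ entries, except when one is on $\omega_j$ and the other on $\omega_j'$ for the same $j$. A system with $r$ companions has \emph{weight}
\[
2^{-pmT}\big(2^{-mT}2^{(1-5\delta)n}\big)^r.
\]
\end{definition}

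\begin{lemma}\label{lem-systems}
W.o.p., the realized clean systems have total weight at most $2^{-3\delta np}$.
\end{lemma}
\begin{proof}
Let $\omega$ and $z$ consist of independent uniform states, and put $a_t=a(x^t,z)$. Then
\[
2^{c(z;\omega)}\one_{\{c(z;\omega)>\delta n\}}\le2^{-6\delta n}\prod_{t<T}2^{a_t+6\min(a_t,\delta n)}.
\]
Given $z$, the factors are independent. By Lemma \ref{lem-overlap}, each has mean at most $2^{K\beta n}+2^{6\delta n-m+K\beta n}\le2^{K\beta n}+1$. Hence $\E\rho(\omega)\le2^{-5\delta n}$, and $\omega$ is irregular with probability at most $2^{-4\delta n}$. Regularity is unchanged when a coordinate is flipped in all states, so the same bound holds when $x^0$ or $x^T$ is fixed.

Next let $\omega$ be regular and be a path for some dynamics. It then assigns values to the entries of $x^0,\dots,x^{T-1}$. Let $H_\omega(z,\cdot)$ be the uniform distribution on the states that agree with the values so assigned to entries of $z$. This Markov kernel satisfies $H_\omega(z,z')\le2^{c(z;\omega)-n}$. For $h_t=2^n\max_zH_\omega^t(x^0,z)$, we obtain
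\[
h_0=2^n,\qquad h_{t+1}\le\sum_zH^t_\omega(x^0,z)2^{c(z;\omega)}\le2^{\delta n}+\rho(\omega)h_t .
\]
Since $\delta T\ge1$, it follows that $H_\omega^T(x^0,x^T)\le3\cdot2^{\delta n-n}$.

In a clean system, list the entries of the non-final states of every $\omega_j$. Add those of the non-final states of every $\omega_j'$, omitting the entries already read by $\omega_j$. The list contains at most $(2L)^2\sigma n\le n$ repetitions. So the system is realized with probability at most
\[
2^n\,2^{-pvT}\prod_{j:\,\omega_j\text{ regular}}\ \prod_{\text{steps }z\to z'\text{ of }\omega_j'}2^mH_{\omega_j}(z,z').
\]
Multiply by the weight and sum over the companions. Each regular $\omega_j$ then contributes at most $3\cdot2^{-4\delta n}$. There are $2^n$ choices for the start of a chain or the end of a fan. Each successive $\omega_j$ has $2^{nT}$ choices and carries the factor $2^{-vT-mT}=2^{-nT}$, so the sum over it is a uniform average. The expected total weight is therefore at most $2\cdot2^{2n}(4\cdot2^{-4\delta n})^p$. As $\delta p\ge4$, Markov's inequality completes the proof.
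\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-forward}]
Assume the conclusions of Lemmas \ref{lem-escape} and \ref{lem-systems}, and suppose that $|A(x)|<2^{(1-6\delta)n}$. Run the random path of $L$ steps from the state that Lemma \ref{lem-escape} supplies for $x$. Cut it into a chain $\omega_1,\dots,\omega_p$. Independently for each $j$, draw $\omega_j'$ uniformly among the paths of $T$ steps with the same ends as $\omega_j$. Replacing any fixed collection of the $\omega_j$ by the corresponding $\omega_j'$ preserves the law of the whole path. Hence, after discarding the companions of the irregular $\omega_j$, we have a clean system with probability at least $1-4p^2\eps^{10}\ge3/4$.

Each $\omega_j$ ends in $A(x)$. Except with probability $p2^{-\delta n}$, every $\omega_j$ thus has $T$-step transition probability at least $2^{-(1-5\delta)n}$ from its first to its last state. A system with this property is drawn with probability at most its weight. The realized clean systems consequently have total weight at least $1/2$, contradicting Lemma \ref{lem-systems}.
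\end{proof}

\section{Predecessors of an Arbitrary State}\label{sec-pred}
\subsection{Weights Without Low-Order Correlations}
\begin{lemma}\label{lem-weights}
Let $f$ be flat and $s\in\{\pm1\}$. There is a function $r$ with $|r|\le2^{-K/5}$ such that $(1+sf)(1+r)-1$ has no Fourier coefficient of degree at most $3\eta K$.
\end{lemma}
\begin{proof}
Seek $r$ of degree at most $3\eta K$. The requirement is the linear system
\[
\hat r(R)+s\sum_{|R'|\le3\eta K}\hat f(R\triangle R')\hat r(R')=-s\hat f(R),\qquad|R|\le3\eta K.
\]
It has at most $2^{0.03K}$ unknowns. Its matrix differs from the identity by a matrix with absolute row sums at most $2^{0.03K-K/3}\le1/2$. So it has a solution with $|\hat r(R)|\le2^{1-K/3}$, and then $|r|\le2^{1+0.03K-K/3}\le2^{-K/5}$.
\end{proof}

Fix such a function $r_{i,s}$, depending only on $f_i$ and $s$, and take $r_{i,s}=0$ if $f_i$ is not flat. For a target $y$ and $i\in V$, put
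\[
w_i=(1+y_if_i)(1+r_{i,y_i}),\qquad \tilde w_i=w_i-1,\qquad \tilde w_S=\prod_{i\in S}\tilde w_i .
\]
The weight $w_i$ is nonnegative and vanishes where $f_i\ne y_i$. Also $|\tilde w_i|\le2$. Define a linear operator by
\begin{equation}\label{e-T}
\cT g(y)=\sum_{S\subseteq V,\ |S|<2k}\E[g\tilde w_S].
\end{equation}

\begin{lemma}\label{lem-degree}
If all $f_i$ are flat, only sets with $|S|\le\deg g/(\eta K)$ contribute to (\ref{e-T}). In particular, $\cT1=1$ and $\deg\cT g\le\frac14\deg g$.
\end{lemma}
\begin{proof}
A nonzero term requires sets $R_i\subseteq N_i$, $i\in S$, with $|R_i|>3\eta K$, whose symmetric difference has size at most $\deg g$. By (E1), there are at most $2\eta K|S|$ pairs $(i,j)$ with $i\in S$ and $j\in N_i\cap N(S\setminus\{i\})$. The symmetric difference thus has size at least $\eta K|S|$. Finally, the term indexed by $S$ depends only on $y_S$, and $\eta K\ge4$.
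\end{proof}

\subsection{Removing Dense Clusters}
We impose the equations $f_i(x)=y_i$ one at a time. Large clusters of near solutions would spoil the moment estimates, so they are removed as they arise.

Number the nodes so that $V=[1,v]$, and fix $y$. Let $\mathcal S_t$ be the set of states with $f_i(x)=y_i$ for $i\le t$. At stage $t$, a set $X$ has \emph{mass} $|X|_t=2^{t-n}|X|$. Let $\Near(x)$ be the set of states near $x$. Starting from $X_0=\Omega$, define
\[
Y_t=X_{t-1}\cap\mathcal S_t,\qquad P_t=\{x\in Y_t:|Y_t\cap\Near(x)|_t>2^{-m/2}\},\qquad X_t=Y_t\setminus P_t .
\]
These sets depend only on $y$ and $f_1,\dots,f_t$. The mass of a point doubles at each stage, and $|\Near(x)|_0\le2^{-m/2}$. Hence
\begin{equation}\label{e-near}
|Y_t\cap\Near(x)|_t\le2^{1-m/2}\qquad(x\in Y_t).
\end{equation}
Let $\Rel(z)$ consist of the states $x$ with $a(x,z)\ge k$ or $\dist(x,z)\le3\theta n$. By Lemma \ref{lem-overlap}, $|\Rel(z)|_0\le2^{1-m/3}$.

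\begin{lemma}\label{lem-prune}
W.o.p., $|Y_t\cap\Rel(z)|_t\le2^{-m/5}$ and $|P_t|_t\le2^{-m/6}$ for all $y$, $z$ and $t$.
\end{lemma}
\begin{proof}
Give each tuple the product of the masses of its states. By (\ref{e-basic}), the tuples from $\mathcal S_t$ in a fixed class $\mathcal P$ have expected mass at most $\E[\one_{\mathcal P}2^{\sum_jc_j}]$, computed for independent uniform states. We use three classes.

\emph{a) Critical tuples of a given length at most $q$.} The expectation is at most $2^{-\sqrt K\,n}$.

\emph{b) Sparse $q$-tuples in $\Rel(z)$.} H\"older's inequality with exponents $4$ and $4/3$ bounds the expectation by $2^{\eps^9n+q-qm/4}$.

\emph{c) Tuples $(x^1,z^1,\dots,x^q,z^q)$} in which $z^j$ is near $x^j$, all other pairs are far, and both $(x^j)_j$ and $(z^j)_j$ are tame. Let $Z_j$ list the states with index less than $j$. Then $c(x^j;Z_j)$ and $c(z^j;Z_j)$ are at most $\theta n$. The $j$th pair repeats at most $a(x^j,z^j)+c(x^j;Z_j)+c(z^j;Z_j)$ entries. Fix $Z_j$ and the set on which $x^j$ and $z^j$ differ. Average first over $x^j$, using the Cauchy--Schwarz inequality, and then over that set. By 2) of Lemma \ref{lem-overlap}, the pair contributes at most $2^{-m+2K\beta n}$. The expectation is thus at most $2^{n-qm}$.

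By Markov's inequality and a union bound, w.o.p. none of these masses exceeds $2^{4n}$ times the stated bound, for any $y$, $z$ and $t$. Assume this, and note that $99n\le qm\le101n$. We record a consequence of a):
\begin{itemize}
\item[($\ast$)] If $q$ states are drawn independently from a distribution on $\mathcal S_t$ with point probabilities at most $2^{t-n+m/2}$, they have a critical prefix with probability at most $q2^{4n-\sqrt K\,n+qm/2}=o(1)$.
\end{itemize}

Suppose that $|Y_t\cap\Rel(z)|_t>2^{-m/5}$, and draw $q$ independent uniform states from this set. With probability $1-o(1)$ they are pairwise far by (\ref{e-near}), and then tame by ($\ast$). So class b) has mass at least $\frac12 2^{-qm/5}$. This contradicts its upper bound, because $qm/20\ge4.9n$.

Suppose next that $|P_t|_t>2^{-m/6}$. Independently for each $j$, draw $x^j$ uniformly from $P_t$ and then $z^j$ uniformly from $Y_t\cap\Near(x^j)$. By the first assertion, two given states $x^j,x^l$ are within distance $3\theta n$ with probability at most $2^{-m/5+m/6}$. Hence, with probability $1-o(1)$, states with different indices are far. By ($\ast$), applied to $(x^j)_j$ and to $(z^j)_j$, the tuple lies in class c) with probability $1-o(1)$. Each tuple is drawn with probability at most $2^{q(m/6+m/2)}$ times its mass. So class c) has mass at least $\frac12 2^{-2qm/3}>2^{5n-qm}$, again a contradiction.
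\end{proof}

\subsection{A Distribution on the Predecessors}
\begin{theorem}\label{thm-pred}
Put $\xi=2^{-m/40}$. On an expanding structure, the following holds w.o.p. if all $f_i$ are flat. For every $y$ there is a probability measure $\mu_y$ on the predecessors of $y$ such that
\begin{itemize}
\item[1)] $\mu_y(x)\le2^{-m+\beta n}$ for all $x$;
\item[2)] $|\mu_y(g)-\cT g(y)|\le\xi\|g\|_\infty$ for all $g$ of degree at most $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume the conclusion of Lemma \ref{lem-prune}. Define measures
\[
\nu_t(x)=2^{-n}\one_{X_t}(x)\prod_{i\le t}w_i(x),\qquad \pi_t(x)=2^{-n}\one_{P_t}(x)\prod_{i\le t}w_i(x).
\]
Each point has measure at most $2^{t-n+\beta n/2}$. Therefore
\begin{equation}\label{e-nu}
\nu_t(\Rel(z))\le2^{\beta n-m/5},\qquad \pi_t(\Omega)\le2^{\beta n-m/6}.
\end{equation}
For any function $h$, we have $\nu_t(h)-\nu_{t-1}(h)=\nu_{t-1}(h\tilde w_t)-\pi_t(h)$. Sum this identity over the stages, and apply the result again to each new term of the form $\nu_{i-1}(\cdot)$. After $2k$ rounds,
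\begin{equation}\label{e-expand}
\nu_t(\chi_R)=\sum_{|S|<2k}\E[\chi_R\tilde w_S]+\sum_{|S|=2k}\nu_{\min S-1}(\chi_R\tilde w_S)-\sum_{|S|<2k}\ \sum_{i<\min S}\pi_i(\chi_R\tilde w_S),
\end{equation}
where $S\subseteq[1,t]$ and $\min\emptyset=t+1$. By (\ref{e-nu}), the last sum has absolute value at most $b(2k)\,n\,4^k2^{\beta n-m/6}$.

For the middle sum, write $\tilde w_i=y_if_i+e_i$, where $|e_i|\le2^{1-K/5}$. With $\nu=\nu_{\min S-1}$, the term indexed by $S$ splits into $4^k$ terms
\[
I=\nu\Big(\chi_R\prod_{i\in S\setminus S'}e_i\prod_{i\in S'}y_if_i\Big),\qquad S'\subseteq S.
\]
If $|S'|<k$, then $|I|\le2^{k-m/5}\nu(\Omega)$.

If $|S'|\ge k$, work under the unconditioned law of ${\bf F}$ and fix all functions outside $S'$. This fixes $\nu$. Then $I$ is a multilinear polynomial of degree at most $2k$ in the values of the functions in $S'$. Two states contribute to the same monomial only if they share all entries indexed by $S'$. Thus
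\[
\|I\|_2^2\le C_\nu:=\sum_z\nu(z)\,\nu(\Rel(z)).
\]
By Lemma \ref{lem-classical} and Markov's inequality, $|I|\le2^{m/20}q^kC_\nu^{1/2}$ except with probability $2^{-qm/20}\le2^{-4.9n}$. W.o.p. this holds for all of the at most $2^{4n}$ choices of $(y,R,S,S')$. Assume so, and assume now that all functions are flat.

We show by induction on $t$ that $\nu_t(\Omega)\le2$ and that the last two sums in (\ref{e-expand}) total at most $2^{-m/30}$ in absolute value. The hypothesis for earlier stages and (\ref{e-nu}) give $C_\nu\le2^{1+\beta n-m/5}$. By (\ref{e-small}), the two sums are then at most $2^{-m/20+O(\gamma)m}\le2^{-m/30}$. For $R=\emptyset$, the first sum equals $1$ by Lemma \ref{lem-degree}. Hence $|\nu_t(\Omega)-1|\le2^{-m/30}$, which completes the induction.

Set $\mu_y=\nu_v/\nu_v(\Omega)$. Assertion 1) follows from the bound on the points of $\nu_v$. Expanding $g$ in characters bounds the error in 2) by $(b(k)+1)2^{-m/30}\|g\|_\infty\le\xi\|g\|_\infty$.
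\end{proof}

\begin{corollary}\label{cor-spread}
These measures satisfy $\mu_y\{x:a(x,z)>\sigma n\}\le2^{-\sigma n}$ for all $y$ and $z$.
\end{corollary}
\begin{proof}
Let $S\subseteq V$ have $s=\lceil\sigma n\rceil$ nodes, and let $g$ indicate that $x=z$ on $N(S)$. Then $\deg g\le Ks\le k$. By Lemma \ref{lem-degree} and (E1), $\cT g\le b(s/\eta)2^{s/\eta}2^{-(1-\eta)Ks}$. A union bound over $S$ bounds the probability by $2^{-Ks/2}+b(s)\xi\le2^{-\sigma n}$, since $\gamma$ is small compared with $\eta$.
\end{proof}

\section{Backward Reachable Sets}\label{sec-backward}
Throughout this section, all $f_i$ are flat and the conclusions of Lemma \ref{lem-systems} and Theorem \ref{thm-pred} hold. The measures $\mu_y$ define a Markov chain that runs backward along paths. Let $\mu_y^j$ be its law after $j$ steps from $y$. Every state has $2^m$ successors, so 1) of Theorem \ref{thm-pred} gives
\begin{equation}\label{e-density}
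2^{-n}\sum_y\mu_y^j(h)\le2^{j\beta n}\,\E h\qquad(h\ge0).
\end{equation}

\begin{lemma}\label{lem-back}
If $\mu_y^T(X)\ge2^{-\eps^{30}n}$ for some $y$, then $|X|\ge2^{(1-6\delta)n}$.
\end{lemma}
\begin{proof}
Let $Q$ be the law of the path $(x^0,\dots,x^T=y)$ generated by the backward chain, conditioned on $x^0\in X$. Each path has probability at most $2^{-mT+\beta nT+\eps^{30}n}\le2^{-mT+\delta n}$. Draw a fan $\omega_1,\dots,\omega_p$ independently from $Q$. Draw $\omega_j'$ from $Q$ conditioned on having the same first state as $\omega_j$, and keep it if $\omega_j$ is regular.

Before this last selection, every path has law $Q$, and paths with different indices are independent. By Corollary \ref{cor-spread}, the system is clean except with probability $(2L)^22^{\eps^{30}n-\sigma n}=o(1)$.

Suppose that $|X|<2^{(1-6\delta)n}$. Except with probability $p2^{-\delta n}$, the first state of each $\omega_j$ then has $Q$-probability at least $2^{-(1-5\delta)n}$. Such a system is drawn with probability at most $2^{2\delta np}$ times its weight. The realized clean systems thus have total weight at least $\frac12 2^{-2\delta np}$, contradicting Lemma \ref{lem-systems}.
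\end{proof}

The operator $\cT$ will be applied about $\log_4 n$ times. A loss of $2^{-\beta n}$ at every step would be too large, so a second bound is needed for small degrees.

\begin{lemma}\label{lem-step}
Let $g\ge0$ have degree $D\le k$. Then $\E[\cT g]\ge2^{-\beta n-1}\E g$. If $1\le D\le2^{-K}n$, then also $\E[\cT g]\ge(D/16n)^D\,\E g$.
\end{lemma}
\begin{proof}
Normalize $\E g=1$. The average of $\tilde w_i(x)$ over $y_i$ is $\bar w_i(x)=r_{i,f_i(x)}(x)$, so $|\bar w_i|\le2^{-K/5}$. Define
\[
\varphi(s)=\sum_{|S|<2k}s^{|S|}\,\E\Big[g\prod_{i\in S}\bar w_i\Big],\qquad \psi(s)=\E\Big[g\prod_{i\in V}(1+s\bar w_i)\Big].
\]
Then $\varphi(0)=\psi(0)=1$ and $\varphi(1)=\E[\cT g]$. By Lemma \ref{lem-degree}, $\deg\varphi\le D$. For $0\le s\le1$,
\[
|\varphi(s)-\psi(s)|\le\sum_{j\ge2k}\Big(\frac{en}j2^{-K/5}\Big)^j\le\sum_{j\ge2k}2^{-Kj/6}\le2^{-m/4}.
\]
Comparing the products factor by factor gives $0\le\psi(s)\le2^{\beta(1-s)n}\psi(1)$. The choice $s=0$ proves the first assertion.

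For the second, apply 2) of Lemma \ref{lem-classical} with $\tau=D/n$. It gives
\[
1\le(8n/D)^D\big(\varphi(1)+2^{1-m/4}\big).
\]
Since $(8n/D)^D\le2^{\beta n}$, we obtain $\varphi(1)\ge\frac12(D/8n)^D\ge(D/16n)^D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-backward}]
Normalize $\E g=1$. Every nonnegative function $h$ satisfies $\|h\|_\infty\le b(\deg h)\,\E h$, because $|\hat h(R)|\le\E h$. Define
\[
g_0=g,\qquad g_{j+1}=\cT g_j+\xi\|g_j\|_\infty .
\]
By Theorem \ref{thm-pred}, $0\le g_{j+1}(x)-\mu_x(g_j)\le2\xi\|g_j\|_\infty$. Hence $g_j\ge0$ and $\|g_j\|_\infty\le2b(k)$ for $j\le J$. It follows that
\begin{equation}\label{e-track}
|g_j(x)-\mu_x^{j-i}(g_i)|\le4J\xi b(k)\le2^{-m/50}\qquad(0\le i\le j\le J).
\end{equation}

We have $\deg g_j\le4^{-j}n$, so $g_J$ is constant. Use the first bound of Lemma \ref{lem-step} for $j<K$ and the second for $j\ge K$; a step applied to a constant loses nothing. The later steps lose a total factor of at most $2^{\sum_{j\ge K}(2j+4)4^{-j}n}\le2^{\beta n}$. Thus
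\[
g_J\ge\kappa:=2^{-2K\beta n}.
\]
The error in (\ref{e-track}) is $o(\kappa)$, so $\mu_y^{J-K}(g_K)\ge\kappa/2$. By (\ref{e-density}) and (\ref{e-track}), $\E g_K\le2^{K\beta n}+1$. Therefore $\|g_K\|_\infty\le b(4^{-K}n)\,\E g_K\le2^{2K\beta n}$.

Let $X$ be the set of states $x$ that reach $y$ in exactly $J-K$ steps and satisfy $g_K(x)\ge\kappa/4$. The preceding bounds give
\[
\mu_y^{J-K}(X)\ge\frac{\kappa}{4\|g_K\|_\infty}\ge2^{-\eps^{30}n}.
\]
Since $J-K\ge T$, some state $y'$ has $\mu_{y'}^T(X)\ge2^{-\eps^{30}n}$. Lemma \ref{lem-back} yields $|X|\ge2^{(1-6\delta)n}$.

For $x\in X$, the measure $\mu_x^K$ is supported on $B(y)$, and $\mu_x^K(g)\ge\kappa/8$ by (\ref{e-track}). Applying (\ref{e-density}) to $g\one_{B(y)}$, we conclude that
\[
\E[g\one_{B(y)}]\ge2^{-K\beta n}\,2^{-6\delta n}\,\kappa/8\ge2^{-7\delta n}.\qedhere
\]
\end{proof}

\section{Discussions and Comparisons}\label{sec-disc}
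\begin{itemize}
\item[1)] On the same expanding structure with $K\ge K_0$, structural controllability in the sense of \cite{zhu} needs a fraction at least $1-1/K$ of the nodes, while almost every dynamics needs only $2^{-\Theta(K)}$. The first fraction tends to one as $K$ grows, and the second tends to zero.
\item[2)] The lower bound $\frac14 2^{-K/2}$ exceeds the estimate $e^{-K}$ for linear networks \cite{lsb} by a factor exponential in $K$. Its proof locates the cause in the small biases of the truth tables, which a matching condition does not detect.
\item[3)] The control set in Theorem \ref{thm-kauffman} is found with $O(nK2^K)$ arithmetic operations, by one fast Walsh--Hadamard transform per node. No efficient method is given for computing the input sequences.
\item[4)] The upper bound is asymptotic. The constant $\gamma$ obtained here is very small and $K_0$ is very large, so no nontrivial upper bound is claimed for small in-degrees such as $K=2$ or $3$. Biased and canalizing ensembles are not covered.
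\end{itemize}

\section{Conclusion}\label{sec-concl}
For uniformly random functions and a large fixed in-degree $K$, expansion of the network structure has been shown to imply controllability from a fraction $2^{-\Theta(K)}$ of the nodes, within logarithmically many steps. Up to the constant in the exponent, no structure with this in-degree does better. The result applies in particular to Kauffman networks. The exact exponent remains open; it lies between $\gamma$ and $1/2$ if it exists.

\section*{Appendix\\Expansion of the Kauffman Structure}
Fix $\Lambda_0$. We verify that each condition of Definition \ref{def-exp} holds w.h.p.

(E1): Let $|S|=s$ and $\varrho=Ks/n\le\zeta$. Reveal the $Ks$ in-neighbors in turn. Each repeats an earlier one with conditional probability at most $2\varrho$. More than $\eta Ks$ repetitions therefore occur with probability at most $(2e\varrho/\eta)^{\eta Ks}\le\varrho^{\eta Ks/2}$. There are at most $(eK/\varrho)^s$ sets $S$. For large $K$, the total failure probability is at most $\sum_{1\le s\le\zeta n/K}(Ks/n)^s=o(1)$.

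(E2): For $|\Delta|=D$, the variable $|\partial\Delta|$ is binomial with mean at least $v(1-e^{-KD/n})\ge\min(KD,n)/2$. By Chernoff's bound, (E2) fails for $\Delta$ with probability at most $e^{-\min(KD,n)/16}$. By (\ref{e-ball}), there are at most $2^{\min(KD,n)/60}$ sets of size $D$. The sum over $\beta n\le D\le3\theta n$ is $o(1)$.

(E3): If $|\Delta|>\theta n$ and $|S|>2n/(\theta K)$, then $N(S)$ avoids $\Delta$ with probability at most $e^{-\theta K|S|}\le e^{-2n}$. There are at most $4^n$ pairs $(\Delta,S)$, and $4^ne^{-2n}\to0$.

\end{document}
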